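# Identifiability of dynamical networks with Gaussian process modules: slow dynamics can replace sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes that must be measured to identify a dynamical network are usually selected by a condition on vertex-disjoint paths. This condition makes no use of the decay rates of the impulse responses, although kernel-based methods prescribe such a rate for every module. We determine which measurements are needed when the rates are known. The topology is known, every node is excited, and the modules are strictly causal and drawn independently from exponentially decaying Gaussian priors, such as the stable spline priors. For each module we give three necessary and sufficient path conditions. They decide whether $N$ samples with white Gaussian excitation and noise yield an error $N^{-1/2+o(1)}$, an error that decays like some power of $N$, or a consistent estimate. The classical condition is the first of the three. In the other two, slowly decaying modules act as additional sensors. If all rates are equal, one sensor in each terminal strongly connected component is necessary and sufficient for the posterior mean to recover almost every stable network. Any module that violates the classical condition is then recovered more slowly than every power of $N$.

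## I. Introduction

This paper concerns networks whose node signals are linked by unknown scalar transfer functions, called modules, and in which only some nodes carry a sensor. For a known topology with an excitation at every node, Bazanella, Gevers, Hendrickx and Parraga [1] proved that the modules leaving a node are generically identifiable exactly when its out-neighbors have vertex-disjoint paths to the sensors. The number of sensors must therefore reach the largest out-degree. They left open the treatment of noise and the search for a smallest set of sensors.

The path condition has since been extended to single modules [2] and to identifiability at all module values [3]. Its dual has been used to allocate excitations [4]. Partial excitation combined with partial measurement is studied in [5]–[7]. In these conditions the true network competes with networks of essentially unrestricted dynamics.

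An identification method always restricts the dynamics. That known model orders can help is an old observation [8]. Nonparametric methods use a decay rate instead, either as a hard bound [9] or through a Gaussian prior [10], [11]. Such priors are widely applied to networks [12], [13], including networks with missing measurements [14]. This leads to the following questions.

1. Which modules are identifiable when their decay rates are bounded a priori?
2. Which nodes must be measured for a kernel-based estimator to be consistent?
3. How does the attainable rate of convergence depend on the measured nodes?
4. How few sensors suffice for consistency?

We answer the first three questions by exact graph conditions. They hold for every directed graph, with or without cycles, under full excitation and for almost every network drawn from the prior. We answer the fourth when all decay rates are equal. The common mechanism is that a slowly decaying module can play the role of a sensor placed at the node it leaves.

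We are not aware of earlier graph conditions that account for decay rates. Several of our tools are classical. Regression on past observations has a Gaussian posterior [15], and identifiability yields Bayesian consistency through martingale convergence [16]. Random power series behave irregularly at their circle of convergence [17]. The closest function-theoretic result that we know is that of Lyons and Zhai [18]. They show that if a Gaussian analytic function almost surely lies outside a weighted Bergman space, then almost surely no nonzero function of that space vanishes at all its zeros. We need an algebraic independence statement for several such functions, together with a quantitative version, and we prove both.

Section II states the problem and Section III gives examples. Section IV collects the basic results. Section V presents the path condition that answers question 1. Section VI contains the main result, Theorem 6.1, and addresses questions 2 to 4. It also treats partial excitation for acyclic graphs with equal rates. Section VII concludes, and the longer proofs are in the Appendix.

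## II. Statement of the problem

Consider a known directed graph with $L$ nodes and edge set $E$, without self-loops or isolated nodes. The edge $e=(i,j)$ goes from $i$ to $j$ and carries the module
$$G_e(x)=G_{ji}(x)=\sum_{n\ge1}g_e(n)x^n ,$$
where $x=q^{-1}$ is the delay. Other quantities attached to edges are indexed in the same two ways. Entries of $G$ that correspond to no edge are zero. The **network model** is
$$w(t)=Gw(t)+r(t)+\eta(t),\qquad y(t)=Cw(t)+\nu(t). \tag{1}$$
Here $r$ is a known excitation, $\eta$ and $\nu$ are noises, and $C$ selects the set $\mathcal C$ of measured nodes. We put
$$T=(I-G)^{-1},\qquad \Theta=CT=\sum_{n\ge 0}\Theta(n)x^n .$$
The network is *stable* if $\det(I-G(x))\neq0$ for $|x|\le1$.

**Standing assumptions.**

- The impulse responses are $g_e(n)=\tau_e^n\xi_e(n)$, with known *rates* $\tau_e\in(0,1)$. The $\xi_e$ are independent real centered Gaussian sequences. Their covariance matrices are known and satisfy $c_1I\le\Sigma_e\le c_2I$ on $\ell^2$, where $0<c_1\le c_2<\infty$.
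- The signals $r,\eta,\nu$ are centered, white and Gaussian, and are independent of each other and of $G$. Their covariances are $I$, $\sigma_\eta^2I$ and $\sigma_\nu^2I$, with known $\sigma_\eta\ge0$ and $\sigma_\nu>0$.
- The network starts at rest, and the data are $\mathcal D_N=\{r(t),y(t):1\le t\le N\}$.

A larger rate means a slower module. The first assumption holds whenever $\xi_e$ is stationary with a continuous positive spectral density. It therefore covers the usual kernels [10], [11], with any positive scale factor and $0<\lambda<1$:

- The kernels $\lambda^{(n+m)/2}c^{|n-m|}$ with $|c|<1$ have rate $\lambda^{1/2}$. They include the diagonal and TC kernels.
- The stable spline kernel $\frac12\lambda^{n+m+\max(n,m)}-\frac16\lambda^{3\max(n,m)}$ has rate $\lambda^{3/2}$. Here $\xi_e$ is obtained by sampling a process with spectral density $\beta/(\beta^2+\omega^2)-\beta/(9\beta^2+\omega^2)>0$, where $e^{-2\beta}=\lambda$.

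We write $\mathbb P$ for the joint law of the network and the signals, and "almost every" refers to this law. Stability has positive probability, because a centered Gaussian measure on $\ell^1$ charges every ball around zero. We write $\mathbb P_s$ for $\mathbb P$ conditioned on stability.

Errors are measured in the $H^\infty$ norm. We put $\|f\|_R=\max_{|x|\le R}|f(x)|$ and $\|f\|=\|f\|_1$. For $\lambda\in(0,1]$, let $\mathcal H(\lambda)$ be the space of real series $h=\sum_{n\ge1}h(n)x^n$ with
$$|h|_\lambda^2=\sum_{n\ge 1} h(n)^2\lambda^{-2n}<\infty .$$
Its elements belong to the Hardy space $H^2$ of the disc of radius $1/\lambda$. Almost surely $G_e\in\mathcal H(\lambda)$ for all $\lambda>\tau_e$. For a vector $\rho\in(0,1]^E$, let $\mathcal H(\rho)$ be the space of matrices $\Delta$ consistent with the graph such that $|\Delta|_\rho^2=\sum_e|\Delta_e|_{\rho_e}^2<\infty$.

Since $\Theta(I-G)=C$, the networks $G$ and $G+\Delta$ have the same matrix $\Theta$ if and only if
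$$\Theta\Delta=0. \tag{2}$$
This reformulation is due to [1]. Our problem is then: *which modules can be changed by a solution of (2) in $\mathcal H(\rho)$, and how accurately can each module be estimated from $\mathcal D_N$?*

## III. Motivating examples

Consider the first example of [1], with edges $(1,2)$, $(1,3)$ and $(3,2)$. The classical condition asks for sensors at nodes 2 and 3. Suppose that only node 2 is measured. Then
$$\Theta=\begin{bmatrix}G_{21}+G_{23}G_{31}&1&G_{23}\end{bmatrix}.$$
Thus $G_{23}$ is known, and (2) reduces to
$$\Delta_{21}+G_{23}\Delta_{31}=0 .$$
A nonzero solution expresses $G_{23}$ as the quotient $-\Delta_{21}/\Delta_{31}$. If both perturbations decay faster than $G_{23}$, this quotient continues $G_{23}$ meromorphically beyond its circle of convergence. For our random series that is almost surely impossible.

Let $\bar\tau=\max(\tau_{21},\tau_{31})$. Theorem 6.1 gives the following conclusions for each of $G_{21}$ and $G_{31}$.

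| Rates | Estimation from node 2 alone |
|---|---|
| $\tau_{23}>\bar\tau$ | the error can decay like a power of $N$ |
| $\tau_{23}=\bar\tau$ | consistent, but slower than every power of $N$ |
| $\tau_{23}<\bar\tau$ | no consistent estimator exists |

Next consider the complete directed graph with equal rates. The classical condition requires $L-1$ sensors. We shall see that any single sensor suffices to estimate all $L(L-1)$ modules consistently. There is no contradiction. The map $G\mapsto\Theta$ has large fibers, but it is injective on a set of networks of probability one.

## IV. Basic results

**Notations and definitions.**

- $N_i^+$ is the set of out-neighbors of node $i$.
- $b(\mathcal A,\mathcal Z)$ is the largest number of vertex-disjoint paths from $\mathcal A$ to $\mathcal Z$. A single node counts as a path.
- The edge $(i,j)$ **passes the test for** $\mathcal Z$ if
$$b(N_i^+,\mathcal Z)>b(N_i^+\setminus\{j\},\mathcal Z). \tag{3}$$
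- $X$ is the matrix obtained from $G$ by replacing each module by an indeterminate $X_e$, and $\partial_e=\partial/\partial X_e$.
- $K$ denotes a finite constant that may depend on $G$ and may change from line to line.

For $\mathcal Z=\mathcal C$, inequality (3) is the classical single-module condition [2]. All edges leaving $i$ pass the test if and only if the nodes of $N_i^+$ can all be joined to $\mathcal Z$ by vertex-disjoint paths.

**Lemma 4.1** ([1], [2], [19]). *Over the field of rational functions of the $X_e$, the submatrix of $(I-X)^{-1}$ with rows $\mathcal Z$ and columns $\mathcal A$ has rank $b(\mathcal A,\mathcal Z)$.*

Hence (3) says that, on the rows $\mathcal Z$, column $j$ is outside the span of the other columns indexed by $N_i^+$. This property persists when $\mathcal Z$ grows.

Although $\Theta$ depends nonlinearly on $G$, conditioning on it preserves Gaussianity. The Cameron–Martin space [20] of the prior is $\mathcal H(\tau)$, with a norm $|\cdot|_*$ equivalent to $|\cdot|_\tau$. Let $\mathcal F_n$ be generated by $\Theta(0),\dots,\Theta(n)$, and define
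$$\mathcal K_n=\{\Delta\in\mathcal H(\tau):\Theta\Delta=O(x^{n+1})\},\qquad \mathcal K=\{\Delta\in\mathcal H(\tau):\Theta\Delta=0\}.$$

**Lemma 4.2.** *Under $\mathbb P$ and given $\mathcal F_n$, the network $G$ is Gaussian with Cameron–Martin space $(\mathcal K_n,|\cdot|_*)$. Given $\Theta$, the coefficient $g_e(m)$ is Gaussian with variance*
$$V_e(m)=\sup\{\Delta_e(m)^2:\Delta\in\mathcal K,\ |\Delta|_*\le1\}. \tag{4}$$

**Proof:** The identity $\Theta=C+\Theta G$ gives $\Theta(0)=C$ and
$$\Theta(n)=\sum_{m=1}^n\Theta(n-m)g(m),\qquad n\ge1.$$
Given $\mathcal F_{n-1}$, the new observation thus consists of finitely many fixed linear functionals of $G$. Conditioning a Gaussian measure on such functionals gives a Gaussian measure, and restricts its Cameron–Martin space to their common kernel. The first claim follows by induction.

The variance of $g_e(m)$ given $\mathcal F_n$ is the squared norm of the projection onto $\mathcal K_n$ of the vector representing $\Delta\mapsto\Delta_e(m)$. The closed subspaces $\mathcal K_n$ decrease to $\mathcal K$, so this variance tends to (4). The conditional means and characteristic functions converge by the martingale convergence theorem. This proves the second claim. ∎

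The next result says that slow modules satisfy no polynomial relation whose coefficients decay sufficiently fast.

**Theorem 4.1.** *Let $\lambda\in(0,1)$. Consider polynomials $P(x,X)$ in those $X_e$ for which $\tau_e\ge\lambda$, with coefficients $p_\mu(x)\in\mathcal H(\lambda)$. For almost every $G$, the following statements hold for all such $P$.*

*1) If $P(x,G(x))\equiv0$, then all $p_\mu$ are zero.*

*2) Suppose that $\lambda$ differs from every $\tau_e$. If $P$ has degree at most $D$ and all $|p_\mu|_\lambda\le1$, then*
$$\max_\mu\|p_\mu\|\le K\,\|P(\cdot,G)\|^{\kappa}.$$
*The exponent $\kappa>0$ is not random. Both $K$ and $\kappa$ may depend on $\lambda$ and $D$, but not on $P$.*

**Proof:** see Appendix.

In particular, the modules are almost surely algebraically independent over $\mathbb R$. Substituting $G$ for $X$ therefore turns no nonzero real polynomial into the zero function.

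## V. Path-based results

Fix $\rho\in(0,1]^E$ and a node $i$. For each edge $e$ of the graph, let
$$M_e=\{k\in N_i^+:\rho_{ki}>\tau_e\}.$$
These are the out-neighbors $k$ for which the perturbation $\Delta_{ki}$ may decay more slowly than $G_e$.

**Effective sensors.** Start from $\mathcal Z=\mathcal C$. Whenever an edge $e=(u,v)$ satisfies
$$M_e\ne N_i^+\quad\text{and}\quad b(M_e\cup\{v\},\mathcal Z)>b(M_e,\mathcal Z), \tag{5}$$
add $u$ to $\mathcal Z$. The final set is denoted by $\mathcal C_i(\rho)$.

By Lemma 4.1, condition (5) remains true as $\mathcal Z$ grows, so the order of the additions is irrelevant. Computing $\mathcal C_i(\rho)$ takes $O(L|E|)$ maximum flow computations.

**Theorem 5.1.** *Let $(i,j)$ be an edge and let $\rho\in(0,1]^E$. For almost every $G$ the following hold.*

*1) If $(i,j)$ passes the test for $\mathcal C_i(\rho)$, then every solution $\Delta\in\mathcal H(\rho)$ of (2) has $\Delta_{ji}=0$.*

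*2) Otherwise, (2) has a solution $\Delta\in\mathcal H(\rho)$ with $\Delta_{ji}\ne0$. It can be chosen supported on column $i$ and analytic on the closed unit disc.*

*3) In case 1), suppose that $G$ is stable, that all $\rho_e<1$, and that $\rho_e\neq\tau_f$ for all edges $e,f$. Then there is a nonrandom $\kappa\in(0,1)$ such that*
$$\|\Delta_{ji}\|\le K\,|\Delta|_\rho^{1-\kappa}\,\|\Theta\Delta\|^\kappa\qquad\text{for all }\Delta\in\mathcal H(\rho). \tag{6}$$
*If $(i,j)$ passes the test for $\mathcal C$ itself, every $\kappa\in(0,1)$ is admissible.*

**Proof:** see Appendix.

Suppose that $\rho_e>\tau_e$ for all $e$, so that the true network belongs to $\mathcal H(\rho)$. The theorem then says that $G_{ji}$ is identifiable among *all* networks of $\mathcal H(\rho)$ if and only if $(i,j)$ passes the test for $\mathcal C_i(\rho)$. This answers question 1. For $\rho\equiv1$ no node is ever added, and we recover the condition of [1], [2].

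Inequality (6) also applies to rational approximations. Assume $\rho_e>\tau_e$ for all $e$ and the hypotheses of part 3). Truncate every impulse response of $G$ at lag $n$, and let $\Theta^{[n]}$ be the resulting closed-loop matrix. If $\tilde G$ lies in a fixed ball of $\mathcal H(\rho)$ and reproduces $\Theta^{[n]}$, then
$$\Theta(\tilde G-G)=(\Theta^{[n]}-\Theta)(I-\tilde G).$$
The right side is exponentially small in $n$. By (6), so is the ambiguity in the module $(i,j)$ of the truncated network.

## VI. Results for noisy measurements

We use two instances of the construction above:
$$\mathcal C_i^{\ge}=\mathcal C_i(\tau),\qquad \mathcal C_i^{>}=\mathcal C_i(\gamma\tau)\quad\text{for }\gamma>1\text{ sufficiently close to }1 .$$
For the second, $M_e=\{k\in N_i^+:\tau_{ki}\ge\tau_e\}$, whatever the value of $\gamma$. Lemma 4.1 shows that (5) becomes easier to satisfy when $M_e$ shrinks. Hence $\mathcal C\subseteq\mathcal C_i^{>}\subseteq\mathcal C_i^{\ge}$.

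An *estimator* of $G_{ji}$ is a sequence of measurable functions $\hat G_{ji}$ of $\mathcal D_N$. Its error is $\varepsilon_N=\|\hat G_{ji}-G_{ji}\|$. It *attains the exponent* $\alpha$ if $N^\alpha\varepsilon_N\to0$ in probability under $\mathbb P_s$.

**Theorem 6.1.** *Under the standing assumptions and the law $\mathbb P_s$, the following hold for every edge $(i,j)$.*

*1) If $(i,j)$ passes the test for $\mathcal C$, there is an estimator that attains every exponent $\alpha<1/2$. Otherwise, some exponent $\alpha<1/2$ is attained by no estimator.*

*2) If $(i,j)$ passes the test for $\mathcal C_i^{>}$, there is an estimator that attains some exponent $\alpha>0$. Otherwise, $N^\alpha\varepsilon_N\to\infty$ in probability for every estimator and every $\alpha>0$.*

*3) If $(i,j)$ passes the test for $\mathcal C_i^{\ge}$, the posterior mean of $G_{ji}$ converges to $G_{ji}$ almost surely in norm. Otherwise, every estimator satisfies*
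$$\lim_{\delta\to0}\ \sup_N\ \mathbb P_s(\varepsilon_N<\delta)=0 ,$$
*so that none is consistent.*

**Proof:** see Appendix.

The positive statements of parts 1) and 2) are achieved for all edges at once by the convex program (12) of the Appendix. That program uses the rates but not the covariances $\Sigma_e$.

The effective sensors have a simple description when each node has its own time scale.

**Corollary 6.1.** *Suppose that, for each node $u$, all modules leaving $u$ have a common rate $\tau_u$. Then $\mathcal C_i^{\ge}$ consists of $\mathcal C$ and of the unmeasured nodes $u$ that have a path to $\mathcal C$ and satisfy $\tau_u\ge\tau_i$. The same holds for $\mathcal C_i^{>}$ with $\tau_u>\tau_i$.*

**Proof:** Each $M_e$ is either empty or equal to $N_i^+$. If it is empty, (5) says that $v$ has a path to $\mathcal Z$. Every node of $\mathcal Z$ has a path to $\mathcal C$, so this means that $v$ has a path to $\mathcal C$. ∎

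For instance, suppose that the graph is acyclic and that these node rates increase strictly in the direction of the edges. Measuring the sinks then gives a power rate for every module, whatever the out-degrees.

**Corollary 6.2.** *Suppose that all rates are equal. Then $G_{ji}$ can be estimated consistently if and only if $j$ has a path to a measured node. A positive exponent is attainable if and only if $(i,j)$ satisfies the classical condition.*

*The whole network can be estimated consistently if and only if $\mathcal C$ meets every terminal strongly connected component, that is, every such component that no edge leaves.*

**Proof:** By Corollary 6.1, $\mathcal C_i^{>}=\mathcal C$, and $\mathcal C_i^{\ge}$ is the set $\mathcal Z$ of all nodes that have a path to $\mathcal C$. For this set, $b(\mathcal A,\mathcal Z)=|\mathcal A\cap\mathcal Z|$. Theorem 6.1 gives the first two claims. For the last, every node has a path to a terminal component, and every terminal component contains the end point of an edge. ∎

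The smallest number of sensors is thus the number of terminal components, which answers question 4 for equal rates.

In acyclic graphs we can also dispense with full excitation. The conditions below are known to be necessary for classical identifiability [5], for which they are not sufficient.

**Theorem 6.2.** *Suppose that the graph is acyclic, that all rates are equal, that $\sigma_\eta=0$, and that $r$ is applied only at the nodes of a set $\mathcal B$. The whole network can be estimated consistently if and only if every source is in $\mathcal B$, every sink is in $\mathcal C$, and every node is in $\mathcal B\cup\mathcal C$.*

**Proof:** see Appendix.

## VII. Conclusions

For fully excited networks with Gaussian process modules, the measurements that are needed depend on the accuracy that is sought. One disjoint-path test, applied to three nested sets of nodes, characterizes a nearly parametric rate, a power rate and consistency. The classical condition is the threshold for the first. Slow modules supply the additional nodes in the other two.

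The results concern almost every network drawn from the prior, and such networks are not rational. The exponent in part 2) of Theorem 6.1 has not been optimized and may be small. Where only part 3) applies, we assume that the prior is exactly known, and convergence is provably very slow.

Open problems include the sharp exponents, adaptation to unknown rates, and the extension of Theorem 6.2 to graphs with cycles.

## VIII. Appendix

We first consider $s$ modules with a common rate $\tau$. In the variable $z=\tau x$ they form a vector $F=(F_1,\dots,F_s)$ of independent series $F_l(z)=\sum_{n\ge1}\xi_l(n)z^n$, which are analytic for $|z|<1$.

**Lemma 8.1.** *Almost surely, no nonzero polynomial $P(z,X_1,\dots,X_s)$ with coefficients in the Hardy space $H^2$ of the unit disc satisfies $P(z,F(z))\equiv0$.*

**Proof:** Fix $\zeta$ on the unit circle with argument $\theta\in(0,\pi)$, and put $Y(R)=\sqrt{1-R}\,F(R\zeta)$. For a complex number $c$ of modulus one and argument $\phi$, the variance of $\operatorname{Re}(cF_l(R\zeta))$ lies between $c_1$ and $c_2$ times
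$$\sum_{n\ge1}R^{2n}\cos^2(n\theta+\phi)=\frac{R^2}{2(1-R^2)}+O(1).$$
The remainder is bounded uniformly in $R$ and $\phi$. Hence the covariance of $Y(R)\in\mathbb R^{2s}$ is bounded above and below as $R\to1$. It follows that, for each closed ball $U$ of positive radius, the sequence $Y(1-1/k)$ has a limit point in $U$ with positive probability.

Represent $\xi_l$ as $\Sigma_l^{1/2}\chi_l$, where the $\chi_l(n)$ are independent standard Gaussians. Changing finitely many of them adds to $F$ a vector $h$ of $H^2$ functions, and $\sqrt{1-R}\,h(R\zeta)\to0$. By Kolmogorov's zero-one law, the probability above is one. We apply this to countably many balls and use Fubini's theorem. Almost surely, for almost every $\theta\in(0,\pi)$, every point of $\mathbb C^s$ is a limit point of $Y(R)$.

Fix such an $F$. Suppose that $P(z,F(z))\equiv0$, where $P$ has degree $D$ and leading homogeneous part $P_D\neq0$. Functions in $H^2$ have finite radial limits almost everywhere, and a nonzero one has nonzero limits almost everywhere [21]. Multiply the relation by $(1-R)^{D/2}$ and let $R\to1$ along suitable subsequences. For almost every $\theta\in(0,\pi)$ we obtain $P_D(\zeta,Y)=0$ for all $Y\in\mathbb C^s$. The coefficients of $P_D$ thus have zero limits on a set of positive measure. They vanish identically, which is a contradiction. ∎

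For a polynomial $P(z,X)$ in all $s+1$ variables, let $|P|$ be the largest modulus of its coefficients.

**Lemma 8.2.** *For every $D\ge1$ and $\epsilon>0$, each $R<1$ sufficiently close to $1$ has the following property. Almost surely, for all large $J$, every real polynomial $P$ of degree at most $J$ in $z$ and at most $D$ in $X$ satisfies*
$$\max_{|z|=R}|P(z,F(z))|\ge e^{-3\epsilon J}|P|. \tag{7}$$

**Proof:** We bound a small-ball probability for a fixed $P$ with $|P|=1$, and then take a union bound over a net.

*Points where $P$ is not too small.* Some monomial in $X$ is multiplied in $P$ by a polynomial $p(z)$ that has a coefficient of modulus one. We have $|p(z)|\le J+1$ on the unit disc. By Cauchy's inequality, there is $z_0$ with $|z_0|=e^{-\epsilon/4}$ and $|p(z_0)|\ge e^{-\epsilon J/4}$. For $R\ge e^{-\epsilon/8}$, let
$$\Gamma=\{z:|z|=R,\ |p(z)|\ge e^{-\epsilon J}\},$$
and let $\omega$ be its harmonic measure at $z_0$ in the disc of radius $R$. Subharmonicity of $\log|p|$ gives
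$$-\epsilon J/4\le\log(J+1)-(1-\omega)\epsilon J .$$
Hence $\omega\ge1/2$ for large $J$. The Poisson kernel at $z_0$ is bounded in terms of $\epsilon$ alone. So $\Gamma$ occupies at least a fraction $2\beta$ of the circle, where $\beta>0$ depends only on $\epsilon$.

The set $\Gamma$ is symmetric about the real axis. It consists of at most $2J$ arcs, since $|p|^2$ is a trigonometric polynomial of degree at most $J$. Let $n=kJ$ for an integer $k\ge1/\beta$, and let $\zeta_1,\dots,\zeta_n$ be the roots of $\zeta^{2n}=-1$ in the upper half-plane. At least $2\beta n-J\ge\beta n$ of the points $z_m=R\zeta_m$ lie in $\Gamma$.

*The small-ball bound.* Orthogonality of the discrete Fourier vectors gives, for complex numbers $a_m$,
$$\operatorname{Var}\Big(\operatorname{Re}\sum_ma_mF_l(z_m)\Big)\ge c_1R^{4n}\sum_{t=1}^{2n}\Big(\operatorname{Re}\sum_ma_m\zeta_m^t\Big)^2=c_1R^{4n}n\sum_m|a_m|^2 .$$
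The joint density of $F(z_1),\dots,F(z_n)$ on $\mathbb R^{2sn}$ is therefore at most $(c_1R^{4n})^{-sn}$.

We use the Brudnyi–Ganzburg inequality [22]. It states that
$$\sup_V|f|\le\big(4d\operatorname{vol}V/\operatorname{vol}S\big)^{\deg f}\sup_S|f|$$
for a real polynomial $f$, a convex body $V\subset\mathbb R^d$ and a subset $S\subset V$ of positive measure. Take for $V$ the polydisc of radius $B\ge1$ in $\mathbb C^s$, and take $f=|P(z_m,\cdot)|^2$. If $z_m\in\Gamma$, then $\sup_V|P(z_m,\cdot)|\ge e^{-\epsilon J}$ by Cauchy's inequality. The subset of $V$ on which $|P(z_m,\cdot)|\le e^{-2\epsilon J}$ then has volume $O(e^{-\epsilon J/D})$.

Consider the event that $F(z_m)\in V$ and $|P(z_m,F(z_m))|\le e^{-2\epsilon J}$ for all $m$. Multiplying the density bound by the volumes shows that its probability is at most
$$\exp\big(4sk^2J^2\log(1/R)-\epsilon\beta kJ^2/D+O(J)\big). \tag{8}$$
The bound is uniform in $P$, and $B$ affects only the term $O(J)$.

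*The union bound.* Let $\Lambda$ be the number of monomials of degree at most $D$ in $X$. The sphere $|P|=1$ has an $e^{-3\epsilon J}$-net with at most $\exp(3\epsilon\Lambda J^2+O(J))$ elements. Choose $k$ with $\beta k/D\ge3\Lambda+2$, and then $R$ with $4sk^2\log(1/R)\le\epsilon$. The sum of (8) over the net is at most $\exp(-\epsilon J^2+O(J))$.

Apply the Borel–Cantelli lemma for every integer $B$, and take $B$ to bound $F$ on $|z|=R$. For all large $J$, the left side of (7) exceeds $e^{-2\epsilon J}$ at every point of the net. Moving to an arbitrary point of the sphere changes it by at most $\Lambda(J+1)B^De^{-3\epsilon J}$. This proves (7) for large $J$. ∎

### Proof of Theorem 4.1

Suppose first that all indeterminates in $P$ have the same rate $\tau\ge\lambda$. Part 1) is then Lemma 8.1.

For part 2), define $\epsilon>0$ by $e^{-6\epsilon}=\lambda/\tau$. In the variable $z=\tau x$, the $n$th Taylor coefficient of each $p_\mu$ has modulus at most $e^{-6\epsilon n}$. Take a nonrandom $R\in(\tau,1)$ from Lemma 8.2, and let $\delta$ be the maximum of $|P(\cdot,G)|$ on $|z|=R$. Let $P_J$ be the truncation of $P$ at degree $J$ in $z$. For large $J$, (7) gives
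$$|P_J|\le e^{3\epsilon J}\big(\delta+Ke^{-6\epsilon J}\big).$$
For small $\delta>0$, choose $J$ so that $e^{-6\epsilon J}$ is within a fixed factor of $\delta$. All Taylor coefficients of all $p_\mu$ are then at most $K\delta^{1/2}$. The same bound follows for $\delta=0$ by letting $J\to\infty$, and for the remaining values of $\delta$ by enlarging $K$.

Since $|x|\le1$ means $|z|\le\tau<1$, we obtain $\|p_\mu\|\le K\delta^{1/2}$. Hadamard's three circles theorem, with radii $\tau<R<(1+R)/2$ in the variable $z$, gives $\delta\le K\|P(\cdot,G)\|^{\kappa'}$ for a nonrandom $\kappa'>0$. This proves part 2) for a single rate.

We continue by induction on the number of distinct rates among the indeterminates. Let $\tau$ be the largest, and choose $\lambda'<\tau$ above $\lambda$ and above all the other rates in $P$. Regard $P$ as a polynomial in the indeterminates of rate $\tau$, with coefficients $Q_\mu(x,X)$ that involve only the others. The functions $Q_\mu(\cdot,G)$ belong to $\mathcal H(\lambda')$, with norms at most $K$ in part 2). By the case just proved, they vanish in part 1), and are bounded by $K$ times a fixed power of $\|P(\cdot,G)\|$ in part 2). The induction hypothesis, applied to each $Q_\mu$, completes the proof. ∎

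### Proof of Theorem 5.1

Equation (2) separates by columns. We therefore let $\Delta$ denote column $i$, with entries $\Delta_k=\Delta_{ki}$ supported on $N_i^+$. Put $d=\det(I-X)$ and $A=\operatorname{adj}(I-X)$. In this proof $T$ denotes $(I-X)^{-1}$. For $e=(u,v)$,
$$\partial_eT=T_{:,v}T_{u,:},\qquad d\,\partial_eA=(\partial_ed)A+A_{:,v}A_{u,:}. \tag{9}$$

*Parts 1) and 3).* We prove these together. In part 1), assume $\Theta\Delta=0$ and call a function *negligible* if it is zero. In part 3), let $\Delta$ range over $|\Delta|_\rho\le1$. Call a function $f$ depending on $\Delta$ negligible if $\|f\|\le K\|\Theta\Delta\|^\kappa$ for some nonrandom $\kappa>0$, with $K$ and $\kappa$ independent of $\Delta$.

Negligibility is preserved by sums and by multiplication by fixed polynomials in the modules. It is also preserved by division by a fixed nonzero polynomial in the modules, for the quotients that occur below. In part 3), those quotients are analytic and uniformly bounded on a disc of nonrandom radius $R_0>1$. One divides on a circle of radius in $[1/2,1]$ on which the divisor has no zero. One then applies the three circles theorem with radii $1/2$, $1$ and $R_0$.

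Let $W=A(G)\Delta$. Then $W_{\mathcal C}=d(G)\Theta\Delta$ is negligible. Suppose that $W_{\mathcal Z}$ is negligible and that $e=(u,v)$ satisfies (5). We show that $W_u$ is negligible.

By Lemma 4.1, there is a row vector $a(X)$ of real polynomials with $aA_{\mathcal Z,M_e}=0$ and $aA_{\mathcal Z,v}\ne0$. Define
$$\Phi(x,X)=a(X)A_{\mathcal Z,:}(X)\,\Delta(x).$$
This expression involves only the $\Delta_k$ with $k\in N_i^+\setminus M_e$. Let $\lambda$ be the largest $\rho_{ki}$ over these $k$, so that $\lambda\le\tau_e$.

Substitute $X_f=G_f(x)$ for all $f$ with $\tau_f<\lambda$. These modules are analytic beyond the radius $1/\lambda$. We obtain a polynomial in the remaining indeterminates, one of which is $X_e$, with coefficients in $\mathcal H(\lambda)$. In part 3) their norms are at most $K$. The value of this polynomial at $G$ is $a(G)W_{\mathcal Z}$, which is negligible. By Theorem 4.1 all its coefficients are negligible, and hence so is $\partial_e\Phi$ at $G$.

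By (9), at $X=G$ we have
$$d\,\partial_e\Phi=\partial_e(da)\,W_{\mathcal Z}+(aA_{\mathcal Z,v})\,W_u . \tag{10}$$
Thus $W_u$ is negligible. By induction, $W_{\mathcal Z}$ is negligible for $\mathcal Z=\mathcal C_i(\rho)$.

Since $(i,j)$ passes the test for this set, there is a polynomial row vector $a$ with $aA_{\mathcal Z,k}=0$ for $k\in N_i^+\setminus\{j\}$ and $aA_{\mathcal Z,j}\ne0$. At $X=G$,
$$(aA_{\mathcal Z,j})\,\Delta_j=aW_{\mathcal Z}. \tag{11}$$
So $\Delta_j$ is negligible. This proves part 1), and (6) follows by homogeneity.

If $(i,j)$ passes the test for $\mathcal C$, use (11) with $\mathcal Z=\mathcal C$. Take $R\in(1,R_0)$ such that $aA_{\mathcal C,j}$ has no zero on $|x|=R$. Then
$$\|\Delta_j\|\le K\|W_{\mathcal C}\|_R\le K\|\Theta\Delta\|^{1-\log R/\log R_0}.$$
Since $R$ can be arbitrarily close to $1$, every $\kappa<1$ is admissible.

*Part 2).* Let $\mathcal Z=\mathcal C_i(\rho)$, and work over the real rational functions of $X$. Order $N_i^+$ by nonincreasing $\rho_{ki}$, so that every $M_e$ is an initial segment. Let $\mathcal I$ be the set of $k\in N_i^+$ for which $T_{\mathcal Z,k}$ is outside the span of the preceding columns. The columns indexed by $\mathcal I$ are independent, and those indexed by $\mathcal I\cap M_e$ span those indexed by $M_e$.

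For each $k\in N_i^+\setminus\mathcal I$, there is a unique vector $\psi$ supported on $\mathcal I\cup\{k\}$ with $\psi_k=1$ and $T_{\mathcal Z,:}\psi=0$. These vectors span the kernel of $T_{\mathcal Z,N_i^+}$. Since $(i,j)$ fails the test, we can choose one with $\psi_j\ne0$.

We claim that $\psi_l$ does not depend on $X_e$ if $\tau_e\ge\rho_{li}$. Only $l\in\mathcal I$ needs attention. In this case $l\notin M_e$, and in particular $M_e\ne N_i^+$. With $e=(u,v)$, differentiation gives
$$T_{\mathcal Z,\mathcal I}\,\partial_e\psi_{\mathcal I}=-T_{\mathcal Z,v}\,(T_{u,:}\psi).$$
If $u\in\mathcal Z$, the right side is zero. If $u\notin\mathcal Z$, then (5) fails, so $T_{\mathcal Z,v}$ lies in the span of the columns indexed by $\mathcal I\cap M_e$. In both cases $\partial_e\psi_l=0$, which proves the claim.

Thus $\psi_l$ is a rational function of those $X_f$ for which $\tau_f<\rho_{li}$. Its value at $G$ is meromorphic on a neighborhood of the closed disc of radius $1/\rho_{li}$, and has finitely many poles in that disc. Multiply $\psi(G)$ by a nonzero real polynomial in $x$ that cancels all these poles and makes every entry vanish at zero. Since $\mathcal C\subseteq\mathcal Z$, the result is the required solution of (2). ∎

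The lower bounds in Theorem 6.1 rest on the following lemma. Its proof is a testing argument of Le Cam's type.

**Lemma 8.3.** *Let $\tau_e<\rho_e<\vartheta<1$ for all $e$, and put $\gamma=\max_e\rho_e/\tau_e$. Suppose that $(i,j)$ fails the test for $\mathcal C_i(\rho)$. Let $S_\vartheta$ be the event that $\det(I-G(x))\ne0$ for $|x|\le1/\vartheta$. If*
$$\frac{\log\gamma}{2\log(\gamma/\vartheta)}<\alpha<\frac12 ,$$
*then every estimator satisfies $\mathbb P(S_\vartheta\cap\{\varepsilon_N<N^{-\alpha}\})\to0$.*

**Proof:** Let $\Omega_m$ be the part of $S_\vartheta$ on which (2) has a solution $\Delta\in\mathcal H(\rho)$ whose coefficient $\Delta_{ji}(m)$ equals one. By Theorem 5.1, these countably many events cover $S_\vartheta$ up to a null set. It suffices to prove the claim on a fixed $\Omega_m$.

The hypothesis on $\alpha$ allows us to choose $c$ with
$$\frac{1/2-\alpha}{\log(1/\vartheta)}<c<\frac{\alpha}{\log\gamma}.$$
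Put $n=\lfloor c\log N\rfloor$. Among the polynomial matrices $h\in\mathcal H(\rho)$ of degree at most $n$ with $h_{ji}(m)=1$ and $\Theta h=O(x^{n+1})$, select the one of least norm $|h|_\rho$. Set $h=0$ if there is none or if the least norm exceeds $\log N$. Then $h$ is $\mathcal F_n$-measurable. On $\Omega_m$ the truncation of $\Delta$ is a candidate, so $h\ne0$ for large $N$.

For a fixed integer $l\ge1$, let $G^l=G+2lN^{-\alpha}h$. Its closed-loop matrix satisfies
$$\Theta^l-\Theta=2lN^{-\alpha}\,\Theta h\,(I-G^l)^{-1}=O(x^{n+1}).$$
Hence $G^l$ and $G$ give rise to the same $h$. We make two comparisons.

*The networks have almost the same law.* We have $h\in\mathcal K_n$ and
$$N^{-\alpha}|h|_*\le c_1^{-1/2}N^{-\alpha}\gamma^n\log N\to0 .$$
Shifting a Gaussian measure changes it, in total variation, by at most half the Cameron–Martin norm of the shift. By Lemma 4.2, the distance between the laws of $G^l$ and $G$ tends to zero.

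*They produce almost the same data.* Fix $G\in\Omega_m$. The function $\Theta h$ is bounded by $K\log N$ on $|x|\le1/\vartheta$, and it vanishes at zero to order at least $n+1$. The Schwarz lemma gives $\|\Theta h\|\le K\vartheta^n\log N$. Moreover $\|G^l-G\|\to0$, so $(I-G^l)^{-1}$ stays bounded. Therefore $\|\Theta^l-\Theta\|=o(N^{-1/2})$.

Let $Q_G$ be the law of $\mathcal D_N$ given $G$. It is a centered Gaussian law of dimension $O(N)$, whose covariance is bounded above and below uniformly in $N$. This holds because $\sigma_\nu>0$ and because the block Toeplitz matrix of $\Theta$ has norm at most $\|\Theta\|$. Passing to $G^l$ changes the covariance by $O(\|\Theta^l-\Theta\|)$ in operator norm. The Kullback–Leibler divergence is thus $O(N\|\Theta^l-\Theta\|^2)$, which tends to zero. So does the total variation distance between $Q_{G^l}$ and $Q_G$.

Now let $U_l$ be the event that $h\ne0$ and
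$$\|\hat G_{ji}-G_{ji}+2lN^{-\alpha}h_{ji}\|<N^{-\alpha}.$$
When the true network is $G^l$, this inequality says that $\hat G_{ji}$ is within $N^{-\alpha}$ of the original $G_{ji}$. Replace $Q_G$ by $Q_{G^l}$, using dominated convergence on $\Omega_m$, and then replace the law of $G^l$ by that of $G$. This gives
$$\mathbb P(\Omega_m\cap\{\varepsilon_N<N^{-\alpha}\})\le\mathbb P(U_l)+o(1).$$
The events $U_l$ are disjoint, because $\|h_{ji}\|\ge1$ when $h\ne0$. Averaging over $l=1,\dots,l_0$ bounds the upper limit of the left side by $1/l_0$. Since $l_0$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 6.1

*Upper bounds in parts 1) and 2).* Define
$$\hat\Theta(x)=\sum_{0\le n\le\log^2N}\Big(\frac1N\sum_{t=n+1}^Ny(t)r(t-n)^{\top}\Big)x^n .$$
Fix a stable $G$. The $n$th coefficient has mean $(1-n/N)\Theta(n)$. Each of its entries is $1/N$ times a quadratic form of bounded operator norm in $O(N)$ standard Gaussians. Its variance is thus $O(1/N)$, uniformly in $n$. Since $\Theta(n)$ decays exponentially,
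$$\|\hat\Theta-\Theta\|=O_P(N^{-1/2}\log^2N).$$

Take $\rho=\gamma\tau$, with $\gamma>1$ so close to $1$ that all $\rho_e<1$ and that no rate lies in any interval $(\tau_e,\rho_e]$. Let $\hat G$ be a measurable solution of
$$\min\big\{\|\hat\Theta(I-\tilde G)-C\|:\ \tilde G\in\mathcal H(\rho),\ |\tilde G|_\rho\le\log N\big\}. \tag{12}$$
One exists because the feasible set is compact for the norm $\|\cdot\|$. For large $N$ the true network is feasible, and then
$$\|\Theta(\hat G-G)\|\le\|\hat\Theta-\Theta\|\,\big(\|I-\hat G\|+\|I-G\|\big)=O_P(N^{-1/2}\log^3N).$$
Also $|\hat G-G|_\rho\le2\log N$. If $(i,j)$ passes the test for $\mathcal C_i^{>}$, then (6) gives $N^\alpha\varepsilon_N\to0$ in probability for all $\alpha<\kappa/2$. This holds for almost every stable $G$, and hence under $\mathbb P_s$. If $(i,j)$ passes the test for $\mathcal C$, then $\kappa$ can be arbitrarily close to $1$.

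*Lower bound in part 1).* Take all $\rho_e$ equal to one number in $(\max_e\tau_e,1)$, so that $\mathcal C_i(\rho)=\mathcal C$. The events $S_\vartheta$ increase to the event of stability as $\vartheta\to1$. Choose $\vartheta>\rho_e$ with $\mathbb P(S_\vartheta)>0$, and apply Lemma 8.3.

*Lower bound in part 2).* It suffices to consider $\alpha\in(0,1/2)$. Fix $\vartheta\in(\max_e\tau_e,1)$. Lemma 8.3 applies to $\rho=\gamma\tau$ when $\gamma$ is close enough to $1$. It gives
$$\limsup_N\ \mathbb P_s(\varepsilon_N<N^{-\alpha})\le1-\mathbb P_s(S_\vartheta).$$
The right side tends to zero as $\vartheta\to1$. Since $\alpha$ can be arbitrarily small, the claim follows.

*Part 3).* Apply Theorem 5.1 with $\rho=\tau$. If the test is passed, all the variances $V_{ji}(m)$ of Lemma 4.2 vanish. Then $G_{ji}$ is almost surely a measurable function of $\Theta$. Under $\mathbb P_s$ the matrix $\Theta$ is in turn a measurable function of the infinite data record, because $\hat\Theta\to\Theta$ in probability. Since $\mathbb E_s\|G_{ji}\|<\infty$, the martingale $\mathbb E_s[G_{ji}\mid\mathcal D_N]$ converges almost surely in norm to $G_{ji}$.

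If the test fails, then $V=\sup_mV_{ji}(m)>0$ almost surely. Given $\Theta$, the data are independent of $G$. The error in each coefficient is at most $\varepsilon_N$, so Lemma 4.2 yields
$$\mathbb P(\varepsilon_N<\delta)\le\mathbb E\min\big(1,\delta/\sqrt V\big).$$
The right side does not depend on $N$ and tends to zero with $\delta$. Finally, $\mathbb P_s$ is bounded by a constant multiple of $\mathbb P$. ∎

### Proof of Theorem 6.2

An acyclic network is always stable, so $\mathbb P_s=\mathbb P$.

*Necessity.* The modules leaving an unexcited source, or entering an unmeasured sink, are independent of the data. Suppose next that a node is neither excited nor measured. Reversing the signs of all modules that enter or leave it preserves both the prior and the data. None of these modules can be estimated consistently.

*Sufficiency.* As in the preceding proof, it is enough to show that all modules are almost surely measurable functions of $T_{\mathcal C,\mathcal B}$.

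For distinct nodes $k\in\mathcal B$ and $l\in\mathcal C$ with a path from $k$ to $l$, let $E(k,l)$ be the set of edges on such paths. Let $\ell(k,l)$ be the greatest length of such a path. Every edge lies on a path from a source to a sink, and so belongs to some $E(k,l)$. We show by induction on $\ell(k,l)$ that the modules of $E(k,l)$ are determined.

Call an edge of $E(k,l)$ *old* if it belongs to some $E(k',l')$ with $\ell(k',l')<\ell(k,l)$, and *new* otherwise. A path from $k$ to $l$ contains at most one new edge. Indeed, take two of its edges and let $u$ be the end point of the earlier one. If $u\in\mathcal C$, the earlier edge lies in $E(k,u)$. If $u\in\mathcal B$, the later edge lies in $E(u,l)$. By acyclicity, that edge is old in either case.

Consequently
$$T_{lk}=P_0+\sum_{e\text{ new}}P_eG_e ,$$
where $P_0$ and the $P_e$ are polynomials in the old modules. The monomials of $P_e$ correspond to the paths from $k$ to $l$ through $e$, with $e$ removed. The remaining edges of such a path determine $e$. Hence the $P_e$ are nonzero and no two of them share a monomial.

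By Theorem 4.1, the equation $\sum_eP_e(G)\Delta_e=0$ almost surely has no nonzero solution with $\Delta_e\in\mathcal H(\tau_e)$. Now condition on the old modules. The new modules keep their Gaussian law, and each Taylor coefficient of $T_{lk}-P_0$ is a fixed linear functional of finitely many of their coefficients. These functionals have trivial common kernel in the Cameron–Martin space. The argument of Lemma 4.2 shows that the new modules have zero conditional variance, which completes the induction. ∎
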